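# Average Correlation in Gaussian Factor Models with Arbitrary Bounded Volatilities: A log log n Threshold in the Number of Assets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much asset returns reveal about time-averaged correlation when no model is imposed on the dynamics of volatility. We observe $N$ assets on $n$ days in a Gaussian model with $r$ factors. The loadings are unknown, static and well conditioned, with the usual triangular normalization. All variances may change arbitrarily from day to day within a fixed positive interval. We prove that the minimax error for the average correlation has a phase transition at $N=r\log_2\log n$. It is $n^{-1/2+o(1)}$ above this threshold and $n^{-o(1)}$ below it. For fixed $N$ the error never vanishes, but its floor is $\exp(-2^{(1+o(1))N/r})$. We also find the minimax rate for the time average of a smooth functional in any known Gaussian linear covariance model of fixed dimension, when the parameters move by at most $\eta$ per day. The rate is $n^{-1/2}+\eta^k$ whenever an explicit algebraic order $k$ is finite. For the average correlation, $k=2^{N-1}$ with one factor and static nonzero loadings, while $k=2$ if a single loading may move.

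**Keywords:** average correlation, factor stochastic volatility, minimax estimation, partial identification, phase transition, rough volatility

## 1 Introduction

The benefit of diversification depends on the overall level of correlation in a portfolio, and this level changes over time. Measuring it is difficult because each day brings a new covariance matrix and only one vector of returns. Coulson, Matteson and Wells, henceforth CMW, address this by combining dynamic shrinkage priors with the factor stochastic volatility model of Chib et al. [2006]. They summarize each correlation matrix by a score, which equals its average off-diagonal entry. They state a posterior concentration theorem for the time-averaged correlation matrix and its score under their parametric model, and leave further theory of the score to future work.

This raises a question that precedes any choice of prior. Is the score determined by the returns and the factor structure, or does the answer depend on the assumed dynamics of volatility? The question matters most in a crisis, when those dynamics are least credible.

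Existing methods rely on one of two resources. The first is regularity in time. Jacod and Rosenbaum [2013] and Mies [2023] obtain root-$n$ estimators of integrated nonlinear functionals by correcting local estimates. This requires nearby days to be similar, whereas Gatheral et al. [2018] report that volatility is very rough. The second resource is a large cross-section, from which the factors can be estimated. The standard condition for treating estimated factors as observed is $N/\sqrt n\to\infty$ (Bai and Ng [2006]).

We show that far less is needed. With Gaussian innovations, bounded variances and static, well-conditioned loadings, about $r\log_2\log n$ assets suffice for a nearly parametric rate, with no regularity in time. In the worst case this many are also necessary. We then hold the dimension fixed and determine the value of regularity in time for smooth functionals of known linear covariance models.

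The obstruction is a failure of identification. Letac and Massam [2020] show that different distributions of a random covariance matrix can give the same multivariate Gaussian mixture. Ho and Nguyen [2016] show how a differential identity for the Gaussian density slows estimation in finite mixtures, and Nguyen and Nguyen [2026] study identifiability of infinite location-scale mixtures. We find that the failure persists under a factor structure, but only at a very high order. The polynomial responsible is known in algebraic geometry as the equation of the coordinate-wise square of a hyperplane (Dey et al. [2020]).

Our fixed-dimensional estimator is related to higher-order bias corrections (Robins et al. [2008], Bonhomme et al. [2024]). The general construction in the latter paper assumes that the parameter derivatives of the likelihood are linearly independent. Our rates are governed by the first linear dependence among them that affects the target.

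Section 2 sets out the models, and Section 3 describes the estimator. Section 4 states the theorems and outlines their proofs. Section 5 gives consequences, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and definitions

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1,|\cdot|_\infty$ for the other usual vector norms. For a random variable, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the total variation of a measure. Positive constants $c,C$ may change from line to line.

**Definition 1.** *Let $R_t$ be the correlation matrix of the returns on day $t$, and let $\bar R=n^{-1}\sum_{t=1}^nR_t$. Following CMW, define*
$$\operatorname{score}(R)=\frac{2}{N(N-1)}\sum_{i<j}R_{ij},\qquad S=\operatorname{score}(\bar R).$$

The $n$ days may be any window of interest. In general $\bar R$ differs from the correlation matrix of the average covariance, so sample correlations do not estimate it.

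### 2.2 Model

#### 2.2.1 Observation equation

We observe
$$X_t=\Lambda f_t+e_t,\qquad f_t\sim N_r(0,\operatorname{diag}F_t),\qquad e_t\sim N_N(0,\operatorname{diag}D_t),\tag{1}$$
for $t=1,\dots,n$, where all the $f_t$ and $e_t$ are independent. With $v=(F,D)$, the covariance matrix is
$$\Sigma(v)=\Lambda\operatorname{diag}(F)\Lambda'+\operatorname{diag}(D),$$
and we denote its correlations by $\rho_{ij}(v)$. The path $(v_t)$ is deterministic. Random paths that are independent of the standardized innovations are covered by conditioning.

Equation (1) is the factor stochastic volatility component of the CMW model, with the autoregressive laws for the log-variances removed.

#### 2.2.2 Parameter spaces

Fix $B>1$ and put $M=\lfloor N/r\rfloor$. Write $\Lambda_i\in\mathbb R^r$ for the loadings of asset $i$. Cut the first $rM$ rows of $\Lambda$ into consecutive $r\times r$ blocks $L_1,\dots,L_M$.

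**Definition 2.** *The class $\mathcal L$ consists of the matrices $\Lambda$ for which $|\Lambda_i|\le B$ for all $i$, $\|L_b^{-1}\|\le B$ for all $b$, and $L_1$ is lower triangular with unit diagonal. The minimax error is*
$$\mathcal R(n,N)=\inf_{\hat S}\ \sup_{\Lambda\in\mathcal L}\ \sup_{v_1,\dots,v_n\in[1/B,B]^{r+N}}\|\hat S-S\|_2 .$$

The triangular condition only fixes a scale when $r=1$, but it is a restriction when $r\ge2$. We use it only to estimate $\Lambda$. The class contains the *sector loadings*, in which asset $i$ has loading one on factor $\alpha\equiv i\pmod r$ and zero on the others.

To study regularity in time, we use a more general model.

**Definition 3.** *A linear covariance model is a map $\Sigma(v)=\sum_{a=1}^dv_aW_a$, where the $W_a$ are known, linearly independent symmetric matrices. Let $V\subset\mathbb R^d$ be compact and convex with nonempty interior, with $\Sigma(v)$ positive definite on $V$. Let $g$ be infinitely differentiable near $V$ and not constant on $V$. For independent $X_t\sim N(0,\Sigma(v_t))$, define*
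$$\mathcal R_g(n,\eta)=\inf_{\hat g}\ \sup\Big\|\hat g-\frac1n\sum_{t=1}^ng(v_t)\Big\|_2,$$
*where the supremum is over paths in $V$ with $|v_{t+1}-v_t|\le\eta$ for all $t$.*

**Definition 4.** *Let $q(u)=(u'W_1u,\dots,u'W_du)$. A relation is a homogeneous polynomial $P$ such that $P(q(u))=0$ for all $u\in\mathbb R^N$. The order $k(g)$ is the smallest degree of a relation $P$ for which $P(\partial)g$ is not identically zero on $V$. Here $\partial=(\partial/\partial v_1,\dots,\partial/\partial v_d)$. If there is no such relation, $k(g)=\infty$.*

Linear independence of the $W_a$ gives $k(g)\ge2$.

## 3 Estimation of the correlation matrices

For each pair $i\ne j$ we construct a bounded function
$$\psi(x)=\int\cos(u'x)\,\xi(du)\tag{2}$$
such that $\mathbb E\psi(X_t)$ is very close to $\rho_{ij}(v_t)$, whatever the value of $v_t$. We then average over days and pairs. Cosines were used to estimate Laplace transforms of volatility by Todorov and Tauchen [2012].

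### 3.1 An integral formula for correlation

For $x\in\mathbb R^r$ and $z\in\mathbb R^2$, let
$$\gamma_F(x)=\exp\Big(-\frac12\sum_\alpha F_\alpha x_\alpha^2\Big),\qquad \omega_\alpha(z)=(\Lambda_{i\alpha}^2z_1^2+\Lambda_{j\alpha}^2z_2^2)^{1/2}.$$
Then
$$\rho_{ij}(v)=\frac1{2\pi}\int_{\mathbb R^2}\Sigma_{ij}(v)\,\gamma_F(\omega(z))\,e^{-(D_iz_1^2+D_jz_2^2)/2}\,dz,\tag{3}$$
because the integrand equals $\Sigma_{ij}\exp\{-(\Sigma_{ii}z_1^2+\Sigma_{jj}z_2^2)/2\}$.

### 3.2 Long-short portfolios

Take a set $\mathcal A$ of other assets, weights $p_l>0$ and signs $\sigma_l=\pm1$. Let $u$ be the portfolio with $u_i=z_1$, $u_j=z_2$, $u_l=\theta\sigma_lp_l$ for $l\in\mathcal A$, and no other positions. Its factor exposure is
$$x_\sigma=z_1\Lambda_i+z_2\Lambda_j+\theta\sum_{l\in\mathcal A}\sigma_lp_l\Lambda_l,$$
and
$$\mathbb E\cos(u'X)=\gamma_F(x_\sigma)\;e^{-(D_iz_1^2+D_jz_2^2)/2}\;e^{-\theta^2\sum_{l}p_l^2D_l/2}.\tag{4}$$

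Changing the signs changes the factor exposure but leaves the idiosyncratic variance exactly the same. Thus $|\mathcal A|$ assets give $2^{|\mathcal A|}$ evaluations of $\gamma_F$, all with the same unknown multiplier. We interpolate among them to obtain the integrand of (3). We then remove the last factor in (4) by extrapolating in $\theta$ to zero, in the spirit of Cook and Stefanski [1994].

Our interpolation reaches accuracy $1/n$ with about $(\log n)^r$ points. Equating this with $2^N$ gives $N=r\log_2\log n$.

## 4 Minimax Rates

**Theorem 1.** *Fix $r\ge1$, $B>1$ and $\varepsilon\in(0,1)$. There are constants $c,C$, depending only on these three numbers, such that for all $n\ge3$ and $N\ge3r$,*
$$c\,n^{-1/2}+c\,N^{-C2^{N/r}}\ \le\ \mathcal R(n,N)\ \le\ C(\log n)^9\,n^{-1/2+C/\sqrt N}+C\exp\big(-2^{(1-\varepsilon)N/r}\big).$$
*The upper bound also holds for each entry of $\bar R$. The lower bound holds even when $\Lambda$ is known to equal the sector loadings.*

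**Corollary 2.** *Fix $r,B,\varepsilon$ as in Theorem 1, and let $N\ge3r$.*

1. *If $N\ge(1+\varepsilon)r\log_2\log n$, then $\mathcal R(n,N)=n^{-1/2+o(1)}$ as $n\to\infty$.*
2. *If $N\le(1-\varepsilon)r\log_2\log n$, then $\mathcal R(n,N)=n^{-o(1)}$ as $n\to\infty$.*
3. *For each fixed $N$, $\liminf_n\mathcal R(n,N)>0$. As $N\to\infty$, both $\liminf_n\mathcal R(n,N)$ and $\limsup_n\mathcal R(n,N)$ equal $\exp(-2^{(1+o(1))N/r})$.*

The next two theorems concern fixed dimension.

**Theorem 3.** *In the setting of Definition 3, suppose that $k=k(g)$ is finite. Then, for all $n\ge3$ and $\eta\in[0,1]$,*
$$c\,(n^{-1/2}+\eta^k)\le\mathcal R_g(n,\eta)\le C\,(n^{-1/2}+\eta^k),$$
*where the constants depend only on the model, $V$ and $g$. If $k(g)=\infty$, the upper bound holds for every finite $k$, with $C$ also depending on $k$.*

**Theorem 4.** *The order of the score is as follows.*

1. *In model (1) with $r=1$, $N\ge2$ and known nonzero loadings, $k=2^{N-1}$.*
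2. *In model (1) with $N\ge2r$ and known loadings, $2^{\lfloor N/r\rfloor-1}\le k\le2^{N-1}$ for Lebesgue almost every $\Lambda$.*
3. *Let $r=1$ and $N\ge3$. If assets $2,\dots,N$ have loading one and the loading of asset 1 may vary over time, then $k=2$.*
4. *For unrestricted covariance matrices with $N\ge2$, $k=2$.*

*In the unrestricted model, every $g$ has order $2$ or $\infty$. The order is infinite exactly when*
$$(\mathsf D_{ij}\mathsf D_{lm}-\mathsf D_{im}\mathsf D_{lj})g=0\ \text{ on }V\text{ for all }i,j,l,m,\qquad \mathsf D_{ij}=\frac{1+\delta_{ij}}2\frac{\partial}{\partial\Sigma_{ij}}.\tag{5}$$

The upper bound in Theorem 1 rests on three lemmas. The first chooses weights whose signed sums form an exponentially fine net. The second interpolates from that net, and the third carries out the extrapolation. Each controls the size of its coefficients, which bounds both the variance and the effect of estimating $\Lambda$.

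Both lower bounds come from one construction. We apply the differential operator of a relation to a smooth bump function. The positive and negative parts of the result give two distributions for $v_t$ that produce exactly the same law of returns. For the one-factor relation we compute the effect on every correlation in closed form. All pairs contribute with the same sign, so the effect survives in the score.

For the upper bound in Theorem 3, we expand $g$ around a pilot estimate. Terms of degree below $k$ can be estimated without bias from one day. Higher terms borrow their remaining factors from neighboring days, and we arrange that every error contains at least $k$ increments of the path.

## 5 Results

### 5.1 Rough volatility

Take $\eta=n^{-H}$ with $0<H\le1$, as for a path with Hölder exponent $H$ in rescaled time. By Theorem 3, root-$n$ estimation is possible if and only if $H\ge1/(2k)$. Table 1 includes the value $H=0.1$, which is typical of the estimates in Gatheral et al. [2018].

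| Model | Order $k$ | Root-$n$ if and only if | Rate at $H=0.1$ |
|---|---|---|---|
| Unrestricted | 2 | $H\ge1/4$ | $n^{-0.2}$ |
| One factor, one moving loading | 2 | $H\ge1/4$ | $n^{-0.2}$ |
| One factor, static loadings, $N=3$ | 4 | $H\ge1/8$ | $n^{-0.4}$ |
| One factor, static loadings, $N\ge4$ | $2^{N-1}$ | $H\ge2^{-N}$ | $n^{-1/2}$ |

Table 1: Minimax rates for the time-averaged score in the models of Theorem 4.

The choice of summary also matters. For a function of $\Sigma_{11},\Sigma_{22},\Sigma_{12}$, condition (5) reduces to the wave equation
$$\frac{\partial^2g}{\partial\Sigma_{12}^2}=4\,\frac{\partial^2g}{\partial\Sigma_{11}\partial\Sigma_{22}}.$$
The beta $\Sigma_{12}/\Sigma_{11}$ and the angle $\arcsin\rho_{12}$ satisfy it, but $\rho_{12}$ does not. In the unrestricted model, average beta is therefore root-$n$ estimable for every $H>0$, while average correlation requires $H\ge1/4$.

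### 5.2 The role of the prior

For fixed $N$, no posterior can concentrate at the true score uniformly over the class in Definition 2. If one did, its median would contradict Corollary 2. This does not conflict with results for a correctly specified parametric volatility model. Corollary 2 also shows that the unavoidable error is doubly exponentially small in $N/r$. With static loadings and many assets, assumptions on volatility dynamics are thus almost unnecessary for identifying the score.

## 6 Conclusion

In Gaussian factor models with bounded variances and loadings in $\mathcal L$, a cross-section of about $r\log_2\log n$ assets replaces all regularity in time, and the leading constant is exact. In fixed dimension, the value of regularity is determined by the polynomial relations of the covariance model.

Several questions remain open. We have not shown that the factor $(\log n)^9n^{C/\sqrt N}$ is necessary. For $r\ge2$, the threshold is a worst-case statement over the loadings. The estimator in Theorem 3 uses the value of $\eta$. Both estimators are theoretical constructions, and we make no claim about their performance at practical sample sizes.

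## References

J. Bai and S. Ng. Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica*, 74, 2006.

A. Beurling. Balayage of Fourier–Stieltjes transforms. In *Collected Works*, volume 2. Birkhäuser, 1989.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, 2024.

S. Chib, F. Nardari, and N. Shephard. Analysis of high dimensional multivariate stochastic volatility models. *Journal of Econometrics*, 134, 2006.

J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89, 1994.

D. A. Coulson, D. S. Matteson, and M. T. Wells. Bayesian factor models with dynamic shrinkage for time-varying correlation matrices: Applications to financial crises. Preprint.

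P. Dey, P. Görlach, and N. Kaihnsa. Coordinate-wise powers of algebraic varieties. *Beiträge zur Algebra und Geometrie*, 61, 2020. arXiv:1807.03295.

J. Gatheral, T. Jaisson, and M. Rosenbaum. Volatility is rough. *Quantitative Finance*, 18, 2018.

N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *The Annals of Statistics*, 44, 2016.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

J. Jacod and M. Rosenbaum. Quarticity and other functionals of volatility: Efficient estimation. *The Annals of Statistics*, 41, 2013.

R. E. Kutz. Cohen–Macaulay rings and ideal theory in rings of invariants of algebraic groups. *Transactions of the American Mathematical Society*, 194, 1974.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

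G. Letac and H. Massam. Gaussian approximation of Gaussian scale mixtures. *Kybernetika*, 56, 2020. arXiv:1810.02036.

F. Mies. Functional estimation and change detection for nonstationary time series. *Journal of the American Statistical Association*, 118, 2023.

N. N. Nguyen and X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.

J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

V. Todorov and G. Tauchen. The realized Laplace transform of volatility. *Econometrica*, 80, 2012.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix

### Section A

This section proves the upper bound in Theorem 1. Constants depend only on $r,B,\varepsilon$. Call an $r\times r$ block *admissible* if its rows and its inverse have norm at most $B$.

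**Lemma 5.** *Let $\mathcal A$ index the rows of $m$ admissible blocks, where $m$ is sufficiently large. There are weights $p_l>0$ with*
$$c/m\le\sum_{l\in\mathcal A}p_l^2\le C/m$$
*such that every point of the unit ball of $\mathbb R^r$ is within $C2^{-(1-\varepsilon/2)m}$ of $\sum_l\sigma_lp_l\Lambda_l$ for some $\sigma\in\{\pm1\}^{\mathcal A}$.*

*Proof.* Choose $\delta\in(0,1/3]$ such that $((1+\delta)/2)^{1-\delta}\le2^{-(1-\varepsilon/2)}$. The transposes of admissible blocks form a compact set. Partition it into finitely many classes, say $Q$, each with a representative $G$ such that
$$|(G^{-1}H-I)x|_\infty\le\delta|x|_\infty$$
for all $x$ and all $H$ in the class. Put $|x|_G=|G^{-1}x|_\infty$. These norms are uniformly equivalent to the Euclidean norm.

Suppose that $|x|_G\le a$, that $0<p\le a/2$, and that $H$ is in the class of $G$. Let $\sigma$ be the sign vector of $G^{-1}x$, with either sign at zero. Each coordinate of $G^{-1}x-p\sigma$ has modulus at most $\max(a-p,p)=a-p$. Hence
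$$|x-pH\sigma|_G\le a-(1-\delta)p.\tag{6}$$

We apply (6) once for each block, giving all its rows the weight $p$. We process the blocks class by class, starting with a class that contains at least $m/Q$ of them. Let $a_0$ be a constant bounding every $|\cdot|_G$ on the unit ball, and let $h=\lfloor\delta m/Q\rfloor$.

For the first $h$ blocks take $p=a_0/\{(1-\delta)(h+2)\}$. Before each of these steps, the bound $a$ on the residual is at least $3(1-\delta)p\ge2p$, so (6) applies. After them, the bound is $2a_0/(h+2)$.

For every remaining block take $p=a/2$, where $a$ is the current bound. This multiplies the bound by $(1+\delta)/2$. At each change of class we multiply the bound by a constant to account for the change of norm, and this happens fewer than $Q$ times. The final bound is therefore at most $C((1+\delta)/2)^{(1-\delta)m}$.

The weights do not depend on the starting point. The first $h$ blocks contribute between $c/m$ and $C/m$ to $\sum p_l^2$. The others contribute at most $C/m^2$, by summing a geometric series. $\square$

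The next lemma uses the balayage argument of Beurling [1989].

**Lemma 6.** *Let $\ell\ge1$ and $K^2=8B\ell$. Let $(x_\sigma)$ be a finite family in $\mathbb R^r$ such that every point of the ball of radius $K$ is within $1/(2K)$ of some $x_\sigma$. For any $\omega,b\in\mathbb R^r$ with $|b|_1\le B^2$, there are real numbers $c_\sigma$ with $\sum|c_\sigma|\le2B^2K^2$ and*
$$\sup_{F\in[1/B,B]^r}\Big|(b'F)\gamma_F(\omega)-\sum_\sigma c_\sigma\gamma_F(x_\sigma)\Big|\le CK^2e^{-2\ell}.$$

*Proof.* Let $\mathcal B$ be the space of functions $G(x)=\int_{|f|\le K}\cos(x'f)h(f)\,df$, with $h$ real and integrable. These functions vanish at infinity. Bernstein's inequality (Boas [1954], Chapter 11) states that an entire function of exponential type $K$ that is bounded on the real line satisfies $\sup|G'|\le K\sup|G|$ there. We apply it along lines in $\mathbb R^r$.

Let $E=\{x_\sigma\}\cup\{x:|x|\ge K\}$. Every point is within $1/(2K)$ of $E$, so
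$$\sup|G|\le\sup_E|G|+\tfrac12\sup|G|,\qquad G\in\mathcal B.$$
Define
$$\mathcal J(G)=-\sum_\alpha b_\alpha\int_0^1(\partial_\alpha^2G)(\omega_1,\dots,t\omega_\alpha,\dots,\omega_r)\,dt.$$
On $\mathcal B$ we have $|\mathcal J(G)|\le B^2K^2\sup|G|\le2B^2K^2\sup_E|G|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $E$ with $\|\chi\|\le2B^2K^2$ such that $\mathcal J(G)=\int G\,d\chi$ on $\mathcal B$.

Integration in $t$ gives $\mathcal J(\gamma_F)=(b'F)\gamma_F(\omega)$. For $f\sim N(0,\operatorname{diag}F)$, the function
$$G_F(x)=\mathbb E[\cos(x'f)\mathbf 1\{|f|\le K\}]$$
belongs to $\mathcal B$. The difference $\gamma_F-G_F$ and its second derivatives are bounded by
$$\mathbb E[(1+|f|^2)\mathbf 1\{|f|>K\}]\le Ce^{-K^2/(4B)}=Ce^{-2\ell}.$$
Thus $|\mathcal J(\gamma_F)-\int\gamma_F\,d\chi|\le CK^2e^{-2\ell}$.

Finally, $\gamma_F\le e^{-4\ell}$ on $\{|x|\ge K\}$, so that part of $\chi$ may be discarded. Take the $c_\sigma$ to be the remaining point masses, counting repeated points once. $\square$

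**Lemma 7.** *Let $\ell\ge1$ and $0<A\le\ell$. There is a signed measure $\mu$ on $[A,C\ell]$ such that*
$$\sup_{s\in[B^{-2},1]}\Big|\int e^{-sy}\mu(dy)-1\Big|\le2e^{-\ell},\qquad\|\mu\|\le C\ell^3e^{C\sqrt{A\ell}}.$$

*Proof.* Put $\zeta=(1-s)/(1+s)$. On the stated interval, $\zeta\in[0,\zeta_0]$ with $0<\zeta_0<1$. Expand
$$e^{As}=\exp\Big(A\,\frac{1-\zeta}{1+\zeta}\Big)=\sum_{j\ge0}a_j\zeta^j.$$
Cauchy's estimate gives $|a_j|\le\varrho^{-j}e^{2A/(1-\varrho)}$ for $0<\varrho<1$. Take $J=\lceil C_1\ell\rceil$ with $C_1\ge4$ large. The choice $\varrho=\sqrt{\zeta_0}$ gives $\sum_{j>J}|a_j|\zeta_0^j\le e^{-\ell}$. The choice $\varrho=1-\sqrt{A/J}\ge1/2$ gives $|a_j|\le e^{4\sqrt{AJ}}$ for $j\le J$.

As a function of $s$, $\zeta$ is the Laplace transform of the measure $\tau=2e^{-y}dy-\delta_0$ on $[0,\infty)$. Write $\tau^{*j}=(-1)^j\delta_0+h_j(y)\,dy$. On the imaginary axis $|\zeta|=1$, so $|\zeta^j-(-1)^j|\le j|\zeta+1|$. Plancherel's identity then gives $\|h_j\|_{L^2}\le j\sqrt2$. Also $\int e^{y/2}\,d|\tau|=5$. Therefore, for $Y>0$,
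$$|\tau^{*j}|([0,Y])\le1+j\sqrt{2Y},\qquad|\tau^{*j}|((Y,\infty))\le5^je^{-Y/2}.$$

Take $Y=C_2\ell$, with $C_2$ so large that $\sum_{j\le J}|a_j|5^je^{-Y/2}\le e^{-\ell}$. The restriction of $\sum_{j\le J}a_j\tau^{*j}$ to $[0,Y]$ satisfies the stated bound on total variation. Its Laplace transform is within $2e^{-\ell}$ of $e^{As}$ on $[B^{-2},1]$. Shifting it to the right by $A$ multiplies the transform by $e^{-As}$ and gives $\mu$. $\square$

**Proposition 8.** *There is a constant $\ell_0$ with the following property. Suppose that $\ell_0\le\ell\le2^{1+(1-\varepsilon)N/r}$ and $i\ne j$. Let $m=\min(M-2,\lceil\ell^2\rceil)$, and let $\mathcal A$ index the rows of the first $m$ blocks that contain neither $i$ nor $j$. For each $\Lambda\in\mathcal L$ there is a signed measure $\xi$ with*
$$\|\xi\|\le T:=C\ell^5e^{C\ell/\sqrt N},\qquad\sup_{v\in[1/B,B]^{r+N}}\Big|\int e^{-u'\Sigma(v)u/2}\xi(du)-\rho_{ij}(v)\Big|\le Te^{-\ell}.$$
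*It is supported on vectors $u$ that vanish outside $\mathcal A\cup\{i,j\}$ and satisfy $|u|_1\le C\ell^{3/2}$.*

*Proof.* If $\ell_0$ is large, then so are $N$ and $m$, and $\ell\le16\cdot2^{(1-\varepsilon)m}$. Take the weights from Lemma 5 and set
$$K^2=8B\ell,\qquad\kappa=\frac B2\sum_lp_l^2,\qquad A=\kappa(2B+1)^2K^2.$$
Then $A\le C\ell/m\le\ell$. Let $\mu$ be the measure from Lemma 7. For $y\in[A,C\ell]$ put $\theta=\sqrt{y/\kappa}$, so that
$$(2B+1)K\le\theta\le C\sqrt{\ell m}.$$

For $|z|\le K$, form the portfolio $u=u(z,y,\sigma)$ and its exposure $x_\sigma$ as in Section 3.2. If $|x|\le K$, then $(x-z_1\Lambda_i-z_2\Lambda_j)/\theta$ lies in the unit ball. By Lemma 5, $x$ is within $C\theta2^{-(1-\varepsilon/2)m}$ of some $x_\sigma$. This distance is at most $1/(2K)$ when $\ell_0$ is large, because
$$K\theta\,2^{-(1-\varepsilon/2)m}\le C\sqrt m\,2^{-\varepsilon m/2}.$$

Apply Lemma 6 with $\omega=\omega(z)$ and $b_\alpha=\Lambda_{i\alpha}\Lambda_{j\alpha}$, so that $b'F=\Sigma_{ij}$. This gives coefficients $c_\sigma(z,y)$. By continuity, coefficients that are valid at one point $(z,y)$ remain valid nearby with twice the error. By compactness, we may therefore take them Borel measurable with finitely many values.

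Define $\xi$ by
$$\int h\,d\xi=\frac1{2\pi}\int_{|z|\le K}\int\sum_\sigma c_\sigma(z,y)\,h(u(z,y,\sigma))\,\mu(dy)\,dz.$$
Then $\|\xi\|\le CK^4\|\mu\|\le C\ell^5e^{C\ell/\sqrt m}$, and $\ell/\sqrt m\le1+C\ell/\sqrt N$. The Cauchy–Schwarz inequality gives $\sum p_l\le C$, so $|u|_1\le C\ell^{3/2}$.

Put $s=\sum_lp_l^2D_l/(2\kappa)\in[B^{-2},1]$. By (4),
$$\int e^{-u'\Sigma u/2}d\xi=\frac1{2\pi}\int_{|z|\le K}e^{-(D_iz_1^2+D_jz_2^2)/2}\int e^{-sy}\sum_\sigma c_\sigma\gamma_F(x_\sigma)\,\mu(dy)\,dz.$$
Three replacements turn the right side into (3).

1. Replacing the sum by $\Sigma_{ij}\gamma_F(\omega(z))$ costs at most $CK^4e^{-2\ell}\|\mu\|$.
2. Replacing $\int e^{-sy}d\mu$ by one then costs at most $2e^{-\ell}$, since $|\rho_{ij}|\le1$.
3. Extending the integral to $\mathbb R^2$ costs at most $e^{-K^2/(2B)}$, since $\Sigma_{ii},\Sigma_{jj}\ge1/B$.

The total is at most $Te^{-\ell}$ after enlarging the constant in $T$. $\square$

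**Proposition 9.** *The upper bound in Theorem 1 holds for each entry of $\bar R$, and hence for $S$.*

*Proof.* Set $\ell=\min\{\log n,\,2^{1+(1-\varepsilon)N/r}\}$. If $\ell<\ell_0$, then $n$ or $N$ is bounded. The claimed bound then exceeds one for large $C$, and the estimator zero suffices.

Otherwise fix $i\ne j$. Let $U$ consist of $\mathcal A\cup\{i,j\}$ and the first three blocks, so that $|U|\le C\ell^2$. Split the days into two sets, each of size at least $n/3$.

We first estimate the loadings from one set. Let $\hat\Gamma_{ab}$ be the average of $X_{a,t}X_{b,t}$ over that set, and let $\bar F$ be the average of $F_t$. For $a\ne b$, $\hat\Gamma_{ab}$ has mean $\Gamma_{ab}=\Lambda_a'\operatorname{diag}(\bar F)\Lambda_b$ and variance at most $C/n$.

These off-diagonal entries determine the loadings. Writing $\Gamma^{(bb')}=L_b\operatorname{diag}(\bar F)L_{b'}'$ for the off-diagonal blocks, we have
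$$\Gamma^{(12)}(\Gamma^{(32)})^{-1}\Gamma^{(31)}=L_1\operatorname{diag}(\bar F)L_1'.$$
The Cholesky decomposition recovers $L_1$ and $\bar F$. For an asset $a$ outside the first block, the covariances with that block form the vector $L_1\operatorname{diag}(\bar F)\Lambda_a$, which recovers $\Lambda_a$. All matrices that are inverted or factorized have bounded norms and bounded inverses. Hence the map from $(\Gamma_{ab})_{a\ne b\in U}$ to $(\Lambda_a)_{a\in U}$ is Lipschitz in the maximum norm on the set of attainable values, uniformly in $N$.

Choose $(\hat\Lambda,\hat F)$ from a finite $1/n$-net of $\mathcal L\times[1/B,B]^r$ to minimize the largest discrepancy from $(\hat\Gamma_{ab})_{a\ne b\in U}$. Put $\Delta=\max_{a\in U}|\hat\Lambda_a-\Lambda_a|$. Then
$$\|\Delta\|_2\le C\Big\|\max_{a\ne b\in U}|\hat\Gamma_{ab}-\Gamma_{ab}|\Big\|_2+\frac Cn\le\frac{C\ell^2}{\sqrt n}.$$

Now take the measure of Proposition 8 for $\hat\Lambda$, define $\psi$ by (2), and average $\psi(X_t)$ over the other set of days. Conditionally on $\hat\Lambda$, the variance of this average is at most $3T^2/n$.

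For fixed $v$, replacing $\hat\Lambda$ by $\Lambda$ changes $\rho_{ij}$ by at most $C\Delta$. It changes $e^{-u'\Sigma u/2}$ by at most $C|u|_1\Delta$, because $\gamma_F$ is uniformly Lipschitz. The conditional bias is therefore at most $Te^{-\ell}+CT\ell^{3/2}\Delta$.

Exchange the two sets and combine the two averages in proportion to their sizes. The resulting estimator satisfies
$$\|\hat R_{ij}-\bar R_{ij}\|_2\le CT\big(e^{-\ell}+\ell^{7/2}n^{-1/2}\big).$$
Since $\ell\le\log n$, the second term is at most $C(\log n)^9n^{-1/2+C/\sqrt N}$. Increasing $\ell_0$ if necessary makes $N$ so large that
$$Te^{-\ell}\le Ce^{-\ell/2}\le Cn^{-1/2}+C\exp(-2^{(1-\varepsilon)N/r}).$$
Averaging over pairs and applying Minkowski's inequality gives the bound for $S$. $\square$

### Section B

This section proves the lower bound and completes the proof of Theorem 1. We use two mixing distributions, as in Lepski et al. [1999], but here the two laws of the data coincide exactly.

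We also use the two-point bound (Tsybakov [2009], Chapter 2). If two laws have Kullback–Leibler divergence at most $C$ and their targets differ by $a$, then the minimax root mean squared error is at least $ca$, where $c$ depends only on $C$.

**Lemma 10.** *Let $\Sigma(v)=W_0+\sum_av_aW_a$, and let $P$ be a relation of degree $k\ge1$ for $W_1,\dots,W_d$. Let $\varphi$ be a smooth probability density with compact support on which $\Sigma(v)$ is positive definite. Put $\nu=P(-\partial)\varphi$, and suppose that $I=|\int\varphi\,P(\partial)g|>0$. Over paths in the support of $\varphi$, every estimator of $n^{-1}\sum_tg(v_t)$ has worst-case root mean squared error at least*
$$\frac{I}{\|\nu\|_{L^1}}-\frac{\sup_{\operatorname{supp}\varphi}|g|}{\sqrt n}.$$

*Proof.* Integration by parts gives $|\int g\nu|=I$ and, for every $u$,
$$\int e^{-u'\Sigma(v)u/2}\nu(v)\,dv=(-\tfrac12)^kP(q(u))\int e^{-u'\Sigma(v)u/2}\varphi(v)\,dv=0.$$
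In particular $\int\nu=0$. The normalized positive and negative parts $\pi_\pm=2\nu_\pm/\|\nu\|_{L^1}$ are thus probability densities. Their Gaussian mixtures have the same characteristic function. The means $g_\pm=\int g\pi_\pm$ differ by $2I/\|\nu\|_{L^1}$.

Draw the $v_t$ independently from $\pi_+$, or independently from $\pi_-$. An estimator $\hat g$ has the same law in both cases. If its worst-case error is $\mathcal E$, then $\|\hat g-g_\pm\|_2\le\mathcal E+\sup|g|/\sqrt n$. The triangle inequality finishes the proof. $\square$

For $M\ge2$, define
$$P_M(w_0,\dots,w_M)=\prod_{\sigma\in\{\pm1\}^M,\ \sigma_1=1}\Big\{w_0-\Big(\sum_{i=1}^M\sigma_i\sqrt{w_i}\Big)^2\Big\}.\tag{7}$$
The product is even in each $\sqrt{w_i}$, so it is a homogeneous polynomial of degree $2^{M-1}$; compare Dey et al. [2020], Section 3.1.

**Lemma 11.** *Let $\Sigma(v)=v_0\mathbf 1\mathbf 1'+\operatorname{diag}(v_1,\dots,v_M)$ and $k=2^{M-1}$. Then $P_M$ is a relation, and for $i\ne j$,*
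$$P_M(\partial)\rho_{ij}=(-1)^{k/2}\,\{(k-1)!!\}^2\,\frac{v_0}{\{(v_0+v_i)(v_0+v_j)\}^{(k+1)/2}}.\tag{8}$$

*Proof.* Here $q(u)=((\sum_iu_i)^2,u_1^2,\dots,u_M^2)$, so one factor of $P_M(q(u))$ vanishes.

The correlation $\rho_{ij}$ depends only on $v_0,v_i,v_j$. We may therefore set the other variables in (7) to zero, which leaves
$$\{(w_0-w_i-w_j)^2-4w_iw_j\}^{k/2}.$$
In the coordinates $x=v_0+v_i$, $y=v_0+v_j$, $z=v_0$, the corresponding operator is $(\partial_z^2-4\partial_x\partial_y)^{k/2}$, and $\rho_{ij}=z(xy)^{-1/2}$. Every term containing $\partial_z^2$ vanishes. The remaining term is $(-4)^{k/2}z\,\partial_x^{k/2}\partial_y^{k/2}(xy)^{-1/2}$, which equals (8). $\square$

*Proof of Theorem 1.* The upper bound is Proposition 9. For the lower bound take the sector loadings. The last sector contains exactly $M\ge3$ assets, and hence at least a fraction $c$ of all pairs. Fix all variances outside that sector at one. Let its factor variance and its $M$ idiosyncratic variances range over $[1,B]$. Only correlations within the sector then vary.

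Put $k=2^{M-1}$. By (8), $P_M(\partial)\operatorname{score}$ has constant sign on this cube, and its modulus is at least
$$c\,\{(k-1)!!\}^2(2B)^{-k-1}\ge c\,(k-1)!\,(2B)^{-k-1}\ge(ck)^k.$$

We use the usual convolution cutoff (Hörmander [1983], Section 1.3). Convolve a smooth density supported in $[1,(1+B)/2]$ with $k$ uniform densities on $[0,h]$, where $h=(B-1)/(2k)$. The result is supported in $[1,B]$. For $j\le k$, its $j$th derivative has $L^1$ norm at most $(2/h)^j$.

Let $\varphi$ be the product of $M+1$ copies of this density. By (7), the absolute values of the coefficients of $P_M$ sum to at most $(1+M^2)^k$. Thus $\|P_M(-\partial)\varphi\|_{L^1}\le(CkM^2)^k$. Lemma 10 yields
$$\mathcal R(n,N)\ge(c/M^2)^k-n^{-1/2}\ge N^{-C2^{N/r}}-n^{-1/2}.\tag{9}$$

Next keep every idiosyncratic variance equal to one. Compare the constant path with all factor variances equal to $1$ with the one where they all equal $1+(B-1)/\sqrt n$. The divergence between the laws of the data is at most that between the laws of the factors, which is bounded. The scores differ by at least $c/\sqrt n$. The two-point bound gives $\mathcal R(n,N)\ge c/\sqrt n$. A suitable weighted average of this inequality and (9) proves the lower bound. $\square$

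*Proof of Corollary 2.* For the first claim, apply Theorem 1 with an $\varepsilon'$ such that $(1-\varepsilon')(1+\varepsilon)\ge1$, and note that $N\to\infty$. For the second, $2^{N/r}\log N=o(\log n)$ and $\mathcal R\le1$. For the third, the lower bound gives positivity. When $N$ is large enough that $C/\sqrt N<1/2$, both limits lie between $cN^{-C2^{N/r}}$ and $C\exp(-2^{(1-\varepsilon)N/r})$. Since $\varepsilon$ is arbitrary, the claim follows. $\square$

### Section C

This section proves Theorems 3 and 4. Constants may now depend on the model, $V$, $g$ and $k$. The first lemma uses the classical apolarity pairing of homogeneous polynomials.

**Lemma 12.** *Let $H$ be a homogeneous polynomial of degree $m$ such that $P(\partial)H=0$ for every relation $P$ of degree $m$. There is a polynomial $\hat H(x,z)$, depending linearly on $H$, such that $\mathbb E\hat H(X,z)=H(v-z)$ whenever $X\sim N(0,\Sigma(v))$.*

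*Proof.* The pairing $(P,H)\mapsto P(\partial)H$ is nondegenerate on homogeneous polynomials of degree $m$, and
$$P(\partial)(q(u)'v)^m=m!\,P(q(u)).$$
The relations of degree $m$ are therefore the annihilator of the span of the polynomials $(q(u)'v)^m$. Hence $H$ belongs to that span. Fix a basis of the span consisting of such powers. It suffices to treat each basis element.

Expand $(q(u)'v-q(u)'z)^m$ by the binomial theorem. Then replace each $(q(u)'v)^j$ by its unbiased estimator $(u'X)^{2j}/(2j-1)!!$. $\square$

*Proof of Theorem 3.* We begin with the upper bound. Let $k\ge2$ be any integer such that all relations of degree below $k$ annihilate $g$ on $V$. They then annihilate every derivative of $g$ on $V$. By monotonicity we may assume that $\eta\ge n^{-1/(2k)}$, and by boundedness of $g$ that $n$ is large. Put $J=3k$ and $w=\lceil\eta^{-2/3}\rceil$, so that $w+J\le n/2$. We treat the days $t>n/2$. The others are treated in the same way with time reversed.

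Lemma 12 with $m=1$ gives an unbiased polynomial estimator of $v_s$ from $X_s$. Average it over the $w$ days ending at $t-J$, and project the result onto $V$. Call this pilot $z_t$. The Marcinkiewicz–Zygmund inequality gives
$$\|z_t-v_t\|_{2J}\le C\{w^{-1/2}+(w+J)\eta\}\le C\eta^{1/3}.\tag{10}$$

Condition on $X_1,\dots,X_{t-J}$, and write $z=z_t$ and $h_l=v_{t-l}-z$. Let $T_j=\nabla^jg(z)/j!$, a symmetric $j$-linear form. Taylor's theorem gives
$$g(v_t)=\sum_{j<J}T_j(h_0,\dots,h_0)+O(|h_0|^J).$$
In the $l$th argument of $T_j$, write $h_0=(h_0-h_l)+h_l$. This yields
$$T_j(h_0,\dots,h_0)=\sum_{E\subset\{1,\dots,j\}}T_j\big((h_0-h_l)_{l\in E},\,(h_l)_{l\notin E}\big).$$
Since $|h_0-h_l|\le J\eta$, discarding the terms with $|E|\ge k$ costs at most $C\eta^k$.

In each remaining term, expand the differences, and expand the vectors $h_l$ with $l\ge1$ in coordinates. We obtain a fixed finite linear combination of products. Each product consists of a factor
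$$H(h_0)=\nabla^m(\partial^\beta g)(z)[h_0,\dots,h_0],\qquad m<k,$$
for some multi-index $\beta$, and at most one coordinate of each of $h_1,\dots,h_{J-1}$.

For a relation $P$ of degree $m$, we have $P(\partial)H=m!\,(P(\partial)\partial^\beta g)(z)=0$. Lemma 12 thus estimates $H(h_0)$ without bias from $X_t$. It also estimates each coordinate of $h_l$ without bias from $X_{t-l}$. These days are independent, so the product of the estimators is conditionally unbiased.

Summing gives a polynomial $\psi_t$ in $X_{t-J+1},\dots,X_t$, of bounded degree, whose coefficients are bounded functions of $z_t$. Its conditional mean $\bar\psi_t=\mathbb E(\psi_t\mid X_1,\dots,X_{t-J})$ satisfies
$$|\bar\psi_t-g(v_t)|\le C\eta^k+C|z_t-v_t|^J.$$
By (10), the right side has $L^2$ norm at most $C\eta^k$. The variables $\psi_t-\bar\psi_t$ are centered, have bounded variances, and are uncorrelated at lags of at least $J$. Their average has $L^2$ norm at most $C/\sqrt n$. Combining the two halves of the sample shows that $n^{-1}\sum_t\psi_t$ attains the upper bound.

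For the lower bound, choose a relation $P$ of degree $k=k(g)$ and an interior point $v^*$ with $P(\partial)g(v^*)\ne0$. Let $\varphi$ be a smooth density supported in the ball of radius $1/2$, and put
$$\varphi_\eta(v)=\eta^{-d}\varphi((v-v^*)/\eta).$$
For $0<\eta\le\eta_0$, with $\eta_0$ small, every path in the support of $\varphi_\eta$ is allowed. Moreover,
$$\Big|\int\varphi_\eta P(\partial)g\Big|\ge c,\qquad\|P(-\partial)\varphi_\eta\|_{L^1}\le C\eta^{-k}.$$
Lemma 10 gives $\mathcal R_g\ge c\eta^k-C/\sqrt n$. This is trivial at $\eta=0$, and it extends to $\eta\le1$ by monotonicity.

Finally, take two constant paths at distance $c/\sqrt n$ along a nonzero gradient of $g$ at an interior point. The two-point bound gives $\mathcal R_g\ge c/\sqrt n$. A weighted average of the two inequalities completes the proof. $\square$

*Proof of Theorem 4.* The score is real analytic on the convex set where $\Sigma(v)$ is positive definite. Hence a function $P(\partial)\operatorname{score}$ that is nonzero somewhere on this set cannot vanish identically on $V$.

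We first show that the sector model has no nonzero relation of degree below $2^{M-1}$. For $u$ outside a finite union of hyperplanes, changing signs within a sector gives at least $2^{M-1}$ distinct values of the squared sum over that sector. These changes leave every $u_i^2$ and every other sector sum unchanged. If $P$ is a relation of smaller degree, then $P(\,\cdot\,,u_1^2,\dots,u_N^2)$ vanishes on a product grid in $\mathbb R^r$ whose sides have more points than its degree. It therefore vanishes identically. Such $u$ are dense, so $P=0$.

For the first claim, divide asset $i$ by its loading. Invertible linear changes of $X$ and of $v$ preserve the order. The model becomes that of Lemma 11 with $M=N$, so $k\ge2^{N-1}$. The score becomes a combination of the $\rho_{ij}$ with nonzero coefficients. Apply $\partial_1\partial_2P_N(\partial)$ to it. Only the pair $(1,2)$ contributes, and its contribution is nonzero by (8). Thus $P_N(\partial)\operatorname{score}\not\equiv0$, and $k=2^{N-1}$.

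For the second claim, fix $j<2^{M-1}$ and consider the linear map $P\mapsto P\circ q$ on homogeneous polynomials of degree $j$. Its matrix is polynomial in $\Lambda$, and it is injective at the sector loadings. It is therefore injective for almost every $\Lambda$. This gives linear independence of the $W_a$ and the bound $k\ge2^{M-1}$.

For the other inequality, let $w_0$ correspond to the first factor and $w_1,\dots,w_N$ to the idiosyncratic variances. Then
$$P^\Lambda(w)=P_N(w_0,\Lambda_{11}^2w_1,\dots,\Lambda_{N1}^2w_N)$$
is a relation of degree $2^{N-1}$. The value of $P^\Lambda(\partial)\operatorname{score}$ at $v=(1,\dots,1)$ is real analytic in $\Lambda$. By (8), it is nonzero when the first column of $\Lambda$ is $\mathbf 1$ and the other columns vanish. It is thus nonzero for almost every $\Lambda$.

For the third claim, let $\lambda$ be the moving loading. The model is linear in the parameters $a=\lambda^2v_0+v_1$, $b=\lambda v_0$ and $v_0,v_2,\dots,v_N$, and we apply Definition 3 in these coordinates. With $Z=\sum_{j\ge2}u_j$, the quadratic forms for $a,b,v_0$ are $u_1^2$, $2u_1Z$ and $Z^2$. Hence $w_b^2-4w_aw_0$ is a relation, and
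$$(\partial_b^2-4\partial_a\partial_0)\operatorname{score}=-\frac2{N(N-1)}\sum_{j\ge2}\frac{b}{\{a(v_0+v_j)\}^{3/2}}\not\equiv0.$$

In the unrestricted model, the relations are the homogeneous polynomials that vanish on all matrices $uu'$. The ideal of such polynomials is generated by the $2\times2$ minors of a generic symmetric matrix. This is the classical description of the Veronese ideal; see Kutz [1974]. The operators of these minors are those in (5). Either one of them fails to annihilate $g$, so that $k(g)=2$, or every relation annihilates $g$. For the score,
$$(\mathsf D_{11}\mathsf D_{22}-\mathsf D_{12}^2)\operatorname{score}=\frac{\rho_{12}}{2N(N-1)\Sigma_{11}\Sigma_{22}}\not\equiv0,$$
which proves the fourth claim. $\square$
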